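\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newtheorem{qu}[thm]{Question}

\newcommand{\KS}{\mathsf{KS}}
\newcommand{\aid}{\mathsf{ai}{\downarrow}}
\newcommand{\awd}{\mathsf{aw}{\downarrow}}
\newcommand{\acd}{\mathsf{ac}{\downarrow}}
\newcommand{\awu}{\mathsf{aw}{\uparrow}}
\newcommand{\acu}{\mathsf{ac}{\uparrow}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\rt}{\mathsf{root}}

\begin{document}

\title[Narrow dag-like Resolution in deep inference]
{On the Simulation of Narrow Dag-like Resolution in Deep Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

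\begin{abstract}
We study the cost of reusing lemmas in $\KS$, the deep inference system for
propositional logic with neither cut nor cocontraction. Suppose that a formula
is established by $\KS$ proofs of total size $S$ which may cite one another's
lemmas, that the lemmas are non-tautological clauses, and that each shares at
most $w$ literals with any lemma it cites. We construct a single $\KS$ proof of
the formula in time polynomial in $Sw^w$. It follows that $\KS$ polynomially
simulates dag-like Resolution, over sets, for refutations of size $S$ whose
reused clauses have width $O(\log S/\log\log S)$. Also, if a CNF $F$ in $n$
variables is refutable in width $w$, its negation has a $\KS$ proof of size
polynomial in $|F|+n^w$. We do not obtain a polynomial simulation for
unrestricted width.
\end{abstract}

\maketitle

\section{Introduction}

In deep inference a rule may be applied to any subformula of a proof line. The
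basic system of this kind for classical propositional logic is $\KS$, due to
Br\"unnler and Tiu \cite{BT01}. Although cut-free, it is exponentially more
efficient than the tree-like cut-free sequent calculus \cite{BG09}, and it has
quasipolynomial-size proofs of the pigeonhole principle \cite{Das14}. Once the
\emph{cocontraction} rule $A\to A\wedge A$ is added, it quasipolynomially
simulates Frege systems \cite{Jer09,BGGP16}.

Cocontraction is the natural way to use a derived fact twice, and in its absence
even Resolution is hard to simulate. A polynomial simulation of dag-like
Resolution in $\KS$ was announced by Das \cite{Das12} but withdrawn in the
journal version \cite{Das15}. That article proves polynomial simulations of
tree-like Resolution and, following Guglielmi \cite{Gug03}, of Resolution over
multisets, together with the corresponding versions of Resolution$(f)$. In the
first system a derived clause is never reused, and in the second two occurrences
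of a literal are never merged. When both things happen, the translation of
\cite{Das15} may have exponentially many paths in its atomic flow, even if all
clauses have constant width.

In this paper we allow both reuse and merging. We show that a Resolution
refutation of size $S$, in which every reused derived clause has at most $w$
literals, can be translated to $\KS$ in time
\[
(S\,w^w)^{O(1)},
\]
where the exponent does not depend on $w$. This is polynomial for
$w=O(\log S/\log\log S)$. To our knowledge no polynomial simulation of
width-$w$ Resolution has been published even for each fixed $w$. Tree-like
Resolution$(k)$, as usually formulated, does simulate Resolution of width $k$
(see \cite{Lau13}), but that argument uses the axioms $a\vee\bar a$. These are
absent from the systems simulated in \cite{Das15}, whose translation would turn
them into cuts.

In Sect.~\ref{sec:prelim} we define proofs with lemmas and their \emph{overlap},
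the largest number of literals that a lemma shares with a lemma it cites. In
Sect.~\ref{sec:schedules} we show how to build derivations from ordered trees
whose nodes store literals. Every node is stocked in advance with all the copies
of its literal that will later be needed, so the cost is governed by the number
of routes a literal can take through the tree. In Sect.~\ref{sec:windows} we
construct a small tree with few routes. We combine the two in
Sect.~\ref{sec:elim} to obtain our main result, Thm.~\ref{thm:main}, and apply
it to Resolution in Sect.~\ref{sec:res}.

Our results compare with the simulations of \cite{Das15} as follows.
\begin{enumerate}
\item Tree-like and multiset Resolution both fall under the case $w=1$, and
constant width is already exponentially stronger than tree-like Resolution
(Rem.~\ref{rem:compare}).
\item The main theorem eliminates lemmas from arbitrary $\KS$ proofs of
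arbitrary formulae. The lemmas must be non-tautological clauses, but only their
overlap is bounded, not their width.
\item The withdrawn claim is not recovered in full: our bound is superpolynomial
when the overlap grows faster than $\log S/\log\log S$.
\end{enumerate}

Several ingredients are borrowed. Paying for cocontraction by counting paths
comes from the normalisation of atomic flows \cite{GG08,Das15}. Substituting for
an atom and then moving formulae into place by switches is standard in
cut-elimination for deep inference \cite{Bru03}. We read a refutation backwards,
as the strategy of a player who remembers and forgets literals, as in
\cite{Pud00}. Finally, the use of dyadic intervals in Sect.~\ref{sec:windows} is
in the spirit of the logarithmic method of Bentley and Saxe \cite{BS80}.

\section{Deep inference and proofs with lemmas}\label{sec:prelim}

We first fix the systems and collect the few derivations that we need. We then
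introduce the objects that are to be translated into $\KS$.

\subsection{Deep inference}
Formulae are built from literals $a,\bar a,\dots$ and the units $\top,\bot$
using $\wedge$ and $\vee$. We write $\bar B$ for the De Morgan dual of $B$.
Empty conjunctions are $\top$ and empty disjunctions are $\bot$.

\begin{defi}[Rules and derivations]
The system $\KS$ consists of \emph{identity}, \emph{weakening},
\emph{contraction}, \emph{switch} and \emph{medial},
\begin{gather*}
\aid\colon \top\to a\vee\bar a\qquad
\awd\colon \bot\to a\qquad
\acd\colon a\vee a\to a\\
\mathsf s\colon B\wedge(C\vee D)\to(B\wedge C)\vee D\qquad
\mathsf m\colon (B\wedge C)\vee(D\wedge E)\to(B\vee D)\wedge(C\vee E)
\end{gather*}
and the rule $=$. The latter is the congruence generated by associativity and
commutativity of both connectives and by $B\vee\bot=B$, $B\wedge\top=B$,
$\top\vee\top=\top$ and $\bot\wedge\bot=\bot$. \emph{Coweakening} and
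\emph{cocontraction}, which are not part of $\KS$, are
\[
\awu\colon a\to\top\qquad\acu\colon a\to a\wedge a .
\]
A \emph{derivation} is a sequence of formulae, each obtained from the previous
one by applying a rule to a subformula. A \emph{proof} is a derivation that
starts from $\top$. The size $|\cdot|$ of a formula or derivation is its number
of symbols.
\end{defi}

This sequential presentation is polynomially equivalent to that of \cite{Das15}.

\begin{prop}[Generic rules \cite{BT01}]\label{prop:generic}
Given $B$, we can construct in polynomial time $\KS$ derivations from $\bot$ to
$B$ and from $B\vee B$ to $B$, and a $\KS\cup\{\awu\}$ derivation from $B$ to
$\top$.
\end{prop}

We also refer to these derivations as weakening, contraction and coweakening.

\begin{prop}[Das]\label{prop:coweak}
A $\KS\cup\{\awu\}$ proof can be transformed in polynomial time into a $\KS$
proof of the same formula.
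\end{prop}
\begin{proof}
By \cite[Thm.~3.8]{Das15}, a $\KS\cup\{\awu,\acu\}$ proof can be so transformed
in time polynomial in its size and in the number of open $\mathsf{ai}$-paths of
its flow. Without $\acu$ there is at most one such path for each identity step.
\end{proof}

\begin{nota}
We write $B\Rightarrow C$ for a $\KS\cup\{\awu\}$ derivation from $B$ to $C$,
and leave $=$ steps implicit. The conjunction of $k$ copies of a literal $a$ is
written $a^k$. For a set or sequence $P$ of literals, $A[P]$ is the result of
replacing by $\top$ every occurrence in $A$ of a member of $P$. Occurrences of
their duals are left alone.
\end{nota}

\begin{lem}\label{lem:basic}
The following can be constructed in time polynomial in the size of the formulae
displayed.
\begin{enumerate}
\item\label{it:dist}
$B_1\wedge\dots\wedge B_k\wedge(C_1\vee\dots\vee C_k\vee D)\Rightarrow
(B_1\wedge C_1)\vee\dots\vee(B_k\wedge C_k)\vee D$.
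\item\label{it:attach}
$a^k\wedge A[P\cup\{a\}]\Rightarrow A[P]$, whenever $k\ge|A|$.
\item\label{it:id}
$\top\Rightarrow a^k\vee\bar a^k$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (\ref{it:dist}) consists of $k$ switches.

For (\ref{it:attach}), every context $\xi\{\ \}$ admits a derivation
$a\wedge\xi\{\top\}\Rightarrow\xi\{a\}$: the literal passes a conjunction by $=$
and a disjunction by $\mathsf s$. Do this for each of the at most $|A|$
occurrences of $a$ that must be restored, and coweaken the remaining copies.

For (\ref{it:id}), two switches and a contraction give
$(D\vee B)\wedge(D\vee C)\Rightarrow D\vee(B\wedge C)$. Hence $k$ identities
yield a proof of $\bar a\vee a^k$, and $k$ copies of that proof yield
$a^k\vee\bar a^k$.
\end{proof}

\subsection{Proofs with lemmas}
A \emph{clause} is a finite set of literals, and its \emph{width} is its
cardinality. It is \emph{tautological} if it contains a literal and its dual. It
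is convenient to number lemmas backwards, so that the goal comes first.

\begin{defi}[Lemmas and overlap]\label{def:lemmas}
A \emph{proof of $A$ with lemmas} consists of non-tautological clauses
$C_0,\dots,C_{m-1}$ with $C_0=\emptyset$ and, for each $v<m$, a set
$U_v\subseteq\{v+1,\dots,m-1\}$ and a $\KS$ proof $\Phi_v$ of
\[
A\vee\bigvee C_v\vee\bigvee_{u\in U_v}\bigwedge T_u,
\qquad\text{where } T_u=\{\bar a: a\in C_u\}.
\]
We say that $C_v$ \emph{cites} $C_u$ if $u\in U_v$. The \emph{size} of the proof
is $\sum_v|\Phi_v|$. It has \emph{overlap at most $w$} if $|C_v\cap C_u|\le w$
whenever $u\in U_v$.
\end{defi}

Thus $\Phi_v$ shows that $C_v$ follows from $\bar A$ and the lemmas it cites.
Since $C_0$ is empty, $A$ is valid.

\begin{rem}
Excluding tautological lemmas is a real restriction. A Frege proof of $A$ can be
polynomially transformed into a $\KS$ proof of
$A\vee\bigvee_i(a_i\wedge\bar a_i)$, see \cite[Sect.~5]{Das15}. Admitting the
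lemmas $\{a_i,\bar a_i\}$ would therefore give the whole power of Frege systems
at overlap $0$.
\end{rem}

We use the proofs $\Phi_v$ only through the next lemma. In its conclusion the
literals of $T_v$ have been assumed true, and each further literal of $T_u$ is
supplied in as many copies as we wish.

\begin{lem}\label{lem:local}
For $v<m$ and $N\ge1$ we can construct, in time polynomial in $|\Phi_v|+N$,
\[
\top\Rightarrow A[T_v]\vee\bigvee_{u\in U_v}\ \bigwedge_{a\in T_u\setminus T_v}a^N .
\]
\end{lem}
\begin{proof}
The sets $T_v$ and $C_v$ are disjoint, since $C_v$ is not tautological.
Throughout $\Phi_v$, replace the literals of $T_v$ by $\top$, those of $C_v$ by
$\bot$, and every other literal $a$ by $a^N$. Instances of $\mathsf s$,
$\mathsf m$ and $=$ remain instances, and those of $\awd$ and $\acd$ are covered
by Prop.~\ref{prop:generic}. An identity step now concludes $\top\vee\bot$ or
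$a^N\vee\bar a^N$, and is covered by $=$ or by
Lemma~\ref{lem:basic}(\ref{it:id}).

In the new conclusion $\bigvee C_v$ has become equal to $\bot$. The image of $A$
yields $A[T_v]$ by coweakenings $a^N\Rightarrow a$ and weakenings
$\bot\Rightarrow a$. The image of $\bigwedge T_u$ yields the displayed
conjunction by weakenings $\bot\Rightarrow a^N$.
\end{proof}

\section{Derivations from schedules}\label{sec:schedules}

The obvious way to join the derivations of Lemma~\ref{lem:local} is to maintain
a disjunction of the terms $\bigwedge T_v$ and to expand them in increasing
order of $v$. A literal of $T_v$ then needs a separate copy for every chain of
citations along which it persists, and there may be exponentially many of these.

We shall instead factor the disjunction along a tree. A literal stored at a node
stays in place while the whole subtree below it is expanded, and only then is it
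handed on. This section describes the procedure for an arbitrary tree. The
formula $A$ is fixed throughout.

\begin{defi}[Schedules]\label{def:schedule}
Consider a finite rooted tree with at least two nodes, drawn with the root at
the top, in which the children of each node are linearly ordered. The nodes
other than the root and the leaves are called \emph{cells}. Each cell $c$ is
labelled by a literal $\lambda(c)$, and no label occurs twice on a branch.

For a node $y$, let $P(y)$ be the sequence of labels of the cells strictly above
$y$, read downwards. Write $y<z$ if $y$ and $z$ lie on no common branch and the
path to $y$ leaves their last common ancestor by an earlier child than the path
to $z$. This is a strict partial order.

A \emph{schedule} is such a tree together with, for each leaf $x$, a set
$\out(x)$ of nodes such that
\[
x<z\quad\text{and}\quad P(z)\text{ is a subsequence of }P(x)
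\qquad\text{for all } z\in\out(x).
\]
For distinct cells $c,c'$ with the same label, write $c\rightsquigarrow c'$ if,
for some leaf $x$ below $c$, some member of $\out(x)$ lies strictly below $c'$.
\end{defi}

\begin{obs}\label{obs:acyclic}
If $c\rightsquigarrow c'$ then $c<c'$.
\end{obs}
\begin{proof}
The two cells have the same label, so they lie on no common branch, and there
are nodes $x<z$ with $x$ below $c$ and $z$ below $c'$.
\end{proof}

\begin{defi}[Formulae of a schedule]\label{def:formulae}
Let $\nu(c)$ be the number of $\rightsquigarrow$-paths starting at the cell $c$,
including the trivial one, and put $\mu(c)=|A|\cdot\nu(c)$. These numbers are
finite by Obs.~\ref{obs:acyclic}, and
\begin{equation}\label{eq:mu}
\mu(c)=|A|+\sum_{c\rightsquigarrow c'}\mu(c').
\end{equation}
Given a formula $G_x$ for each leaf $x$, define $H_y$ for each non-leaf $y$ and
$G_c$ for each cell $c$ by
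\[
H_y=\bigvee_{z\text{ a child of }y}G_z,
\qquad
G_c=\lambda(c)^{\mu(c)}\wedge H_c .
\]
\end{defi}

\begin{thm}\label{thm:schedule}
Suppose we are given a schedule, formulae $G_x$ and, for each leaf $x$, a
derivation
\[
G_x\Rightarrow A[P(x)]\vee\bigvee_{z\in\out(x)}G_z .
\]
Then we can construct $H_\rt\Rightarrow A$ in time polynomial in $|H_\rt|$ and
the total size of these derivations.
\end{thm}
\begin{proof}
Working upwards from the leaves, we define for every node $y$ other than the
root a set $\out(y)$ and a derivation
\begin{equation}\label{eq:node}
G_y\Rightarrow A[P(y)]\vee\bigvee_{z\in\out(y)}G_z
\end{equation}
such that every $z\in\out(y)$ satisfies:
\begin{enumerate}
\item[(i)] $y<z$;
\item[(ii)] $P(z)$ is a subsequence of $P(y)$;
\item[(iii)] for some leaf $x$ at or below $y$, some member of $\out(x)$ lies at
or below $z$.
\end{enumerate}
For leaves this is given. So let $y$ be a cell or the root, with children
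$y_1<\dots<y_k$ that have already been treated. Let $Q$ be the common value of
the $P(y_i)$.

\smallskip
\emph{Expanding the children.} Suppose that $z\in\out(y_i)$ lies strictly below
$y$. By (ii), $P(z)$ is no longer than $Q$, so $z$ is a child $y_j$ of $y$, and
$j>i$ by (i). Let $Z$ be the set of all members of $\bigcup_i\out(y_i)$ that do
not lie strictly below $y$, and put
\[
X_i=A[Q]\vee\bigvee_{j\ge i}G_{y_j}\vee\bigvee_{z\in Z}G_z
\qquad(1\le i\le k+1).
\]
Weakening gives $H_y\Rightarrow X_1$. If we apply (\ref{eq:node}) for $y_i$
inside $X_i$, every disjunct that it produces is already a disjunct of
$X_{i+1}$, so contractions complete a derivation $X_i\Rightarrow X_{i+1}$.
Altogether,
\begin{equation}\label{eq:children}
H_y\Rightarrow A[Q]\vee\bigvee_{z\in Z}G_z .
\end{equation}
If $y$ is the root then $Q$ and $Z$ are empty, and this is the derivation
required by the theorem.

\smallskip
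\emph{Handing on the label.} Now let $y$ be a cell with label $a$. Then $Q$ is
$P(y)$ followed by $a$, and $a$ does not occur in $P(y)$. Each $z\in Z$
satisfies $y_i<z$ for some $i$ and does not lie below $y$, so $y<z$.

Let $Z_0$ be the set of $z\in Z$ such that $a$ does not occur in $P(z)$. For
these, $P(z)$ is a subsequence of $P(y)$. If $z\in Z\setminus Z_0$ then, by
(ii), $a$ is the last entry of $P(z)$. The parent $c$ of $z$ is therefore a cell
with label $a$, and $P(c)$ is a subsequence of $P(y)$. Moreover $c\ne y$, so
$y\rightsquigarrow c$ by (iii), and $y<c$ by Obs.~\ref{obs:acyclic}. Let $Z_1$
be the set of these parents and put $\out(y)=Z_0\cup Z_1$. We have just checked
(i) and (ii), and (iii) is inherited from the children.

For $c\in Z_1$, weakening completes the disjunction of those $G_z$ for which
$z\in Z$ is a child of $c$ to $H_c$. So (\ref{eq:children}) gives
\[
G_y\Rightarrow a^{\mu(y)}\wedge
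\Bigl(A[Q]\vee\bigvee_{c\in Z_1}H_c\vee\bigvee_{z\in Z_0}G_z\Bigr).
\]
By (\ref{eq:mu}) we have $\mu(y)\ge|A|+\sum_{c\in Z_1}\mu(c)$. Coweakening the
surplus copies of $a$ and applying Lemma~\ref{lem:basic}(\ref{it:dist}), we
reach
\[
\bigl(a^{|A|}\wedge A[Q]\bigr)\vee
\bigvee_{c\in Z_1}\bigl(a^{\mu(c)}\wedge H_c\bigr)\vee\bigvee_{z\in Z_0}G_z .
\]
The first disjunct yields $A[P(y)]$ by Lemma~\ref{lem:basic}(\ref{it:attach}),
and $a^{\mu(c)}\wedge H_c$ is $G_c$. Contracting any repeated disjuncts gives
(\ref{eq:node}).

\smallskip
\emph{Complexity.} Put $K=|A|+|H_\rt|$. The tree has at most $K$ nodes and every
$G_z$ is a subformula of $H_\rt$, so all formulae displayed above have size
$O(K^2)$. Each non-leaf node thus contributes steps of total size polynomial in
$K$. The derivation for a node is used exactly once in that for its parent,
inside a context of size $O(K^2)$, and these contexts are nested at most $K$
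deep. The bound follows.
\end{proof}

\section{A schedule with few paths}\label{sec:windows}

Fix a proof with lemmas as in Dfn.~\ref{def:lemmas}, with $m\ge2$ and overlap at
most $w$, where $w\ge1$. Put $h=\lceil\log_2m\rceil$, and identify each index
$v<m$ with its binary expansion of length $h$, most significant bit first.

We think of the index as time. A branch of our tree lists, oldest first, the
literals that $T_v$ has inherited from the preceding lemma. Each is stored for a
dyadic interval of time, and a literal that outlives its interval is given a
longer one. A literal therefore moves only when an older literal is forgotten or
when its own interval grows.

\subsection{Windows and states}
Order binary strings lexicographically by $\prec$, with proper prefixes coming
first. A \emph{window} is a string of length at most $h$ that ends in $1$. It
stands for the interval of times of which it is a prefix. For $v<u$, let
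$\win(v,u)$ be the longest common prefix of $v$ and $u$, followed by $1$. This
is a window and a prefix of $u$.

\begin{obs}\label{obs:win}
Let $v<u$, let $q=\win(v,u)$ and let $p$ be a prefix of $v$.
\begin{enumerate}
\item\label{it:later} We have $p\prec q\preceq u$.
\item\label{it:short} The string $p$ is a prefix of $u$ if and only if
$|p|<|q|$.
\item\label{it:long} If $p$ is a window and is not a prefix of $u$, then
$|p|>|q|$, and $q$ consists of the first $|q|-1$ bits of $p$ followed by $1$.
\end{enumerate}
\end{obs}
\begin{proof}
The strings $v$ and $u$ agree before position $|q|$. At that position $v$ has
$0$ and $u$ has $1$. In particular the prefix of $v$ of length $|q|$ is not a
window.
\end{proof}

\begin{defi}[States]\label{def:state}
An \emph{entry} is a triple $(a,p,r)$ consisting of a literal, a window and a
\emph{rank} $r\in\{1,\dots,w\}$. A \emph{letter} is an entry or an index $v<m$.
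The \emph{key} of an entry $(a,p,r)$ is $(p,r)$, and the key of an index $v$ is
$(v,w+1)$. Keys are compared by $\prec$ on the first component, with ties broken
by the second.

A \emph{state at $v$} is a word $(a_1,p_1,r_1)\cdots(a_k,p_k,r_k)\,v$ such that:
\begin{enumerate}
\item[(a)] the $a_i$ are distinct, and either $k=0$ or
$\{a_1,\dots,a_k\}=T_t\cap T_v$ for some $t$ with $v\in U_t$;
\item[(b)] every $p_i$ is a prefix of $v$;
\item[(c)] the keys of the letters strictly increase from left to right.
\end{enumerate}
\end{defi}

In a state we have $k\le w$ by (a), and $|p_1|\le\dots\le|p_k|$ by (b) and (c).

\begin{defi}[Successors]\label{def:succ}
Let $x$ be a state at $v$, let $u\in U_v$ and put $q=\win(v,u)$. The word $x^u$
is obtained from $x$ as follows.
\begin{enumerate}
\item Delete $v$ and every entry whose literal is not in $T_u$. Call the
remaining entries the \emph{survivors}.
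\item \emph{Renew} each survivor whose window is not a prefix of $u$: replace
its window by $q$ and its rank by its current position in the word.
\item For each literal of $T_v\cap T_u$ that does not occur in $x$, in some
fixed order, append an entry with that literal, with window $q$ and with its
position as rank.
\item Append $u$.
\end{enumerate}
If there are $j$ survivors, let $z(x,u)$ be the prefix of $x^u$ of length $j+1$.
\end{defi}

\begin{lem}\label{lem:succ}
The word $x^u$ is a state at $u$, and its set of literals is $T_v\cap T_u$.
\end{lem}
\begin{proof}
The literals of $x$ lie in $T_v$, so those of $x^u$ are the members of
$T_v\cap T_u$, each occurring once. This gives (a), and shows that the new ranks
are at most $w$. Condition (b) is immediate.

Window lengths do not decrease along $x$, so by
Obs.~\ref{obs:win}(\ref{it:short}) the survivors that are not renewed form an
initial segment of $x^u$. Their keys increase because they did so in $x$. They
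are followed by keys $(q,i)$ with $i$ increasing, and then by $(u,w+1)$. Now (c)
follows from Obs.~\ref{obs:win}(\ref{it:later}).
\end{proof}

\begin{defi}
Let $\mathcal T$ be the tree of all prefixes of states. Its root is the empty
word, its leaves are the states, and a cell is labelled by the literal of its
last entry. The children of a node are ordered by the keys of their last
letters, with ties broken in any fixed way. For a state $x$ at $v$, put
\[
\out(x)=\{z(x,u):u\in U_v\}.
\]
\end{defi}

\begin{prop}\label{prop:isschedule}
$\mathcal T$ is a schedule.
\end{prop}
\begin{proof}
The labels on a branch are distinct by (a). Let $x$ be a state at $v$, let
$u\in U_v$, and put $z=z(x,u)$ and $q=\win(v,u)$. By Lemma~\ref{lem:succ}, $z$
is a node. The sequence $P(z)$ lists the literals of the survivors, and so is a
subsequence of $P(x)$.

It remains to show that $x<z$. Call a letter of $x^u$ \emph{new} unless it is a
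survivor that was not renewed. The key of a new letter has first component $q$
or $u$, so by Obs.~\ref{obs:win}(\ref{it:later}) it exceeds every key in $x$.
The word $z$ is no longer than $x$ and its last letter is new. Hence there is a
first position $i$ at which $x$ and $z$ have different letters.

If the $i$th letter of $z$ is new, then its key exceeds that of the $i$th letter
of $x$. Otherwise it is the $i'$th letter of $x$ for some $i'\ge i$. Since the
two words differ at $i$ we have $i'>i$, and the same conclusion follows from
(c). In both cases $x<z$.
\end{proof}

\subsection{Counting nodes and paths}
Both of the following bounds are exponential in $h$, and so polynomial in $m$,
with a base that does not depend on $w$.

\begin{lem}\label{lem:nodes}
$\mathcal T$ has at most $m^2\,w!\,w^w\,2^{w+h}$ leaves, each of depth at most
$w+1$.
\end{lem}
\begin{proof}
By (a) there are at most $m^2$ choices for the index and the set of literals of
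a state. If there are $k\le w$ literals, then there are at most $w!$ ways to
order them and at most $w^w$ ways to assign ranks. By (b) the windows are
determined by their lengths. These form a nondecreasing sequence in
$\{1,\dots,h\}$, for which there are $\binom{h+k-1}{k}\le2^{w+h}$ choices.
\end{proof}

\begin{lem}\label{lem:paths}
Every cell $c$ of $\mathcal T$ satisfies $\nu(c)\le w!\,4^{w+h}$.
\end{lem}
\begin{proof}
For a cell $c$, let $L(c)$ be the set of literals in the word $c$, and let
$d(c)$ be the length of its last window. We claim that if
$c\rightsquigarrow c'$ then
\[
L(c')\subseteq L(c),\qquad d(c')\le d(c),
\]
at least one of these relations is strict, and $c'$ is determined by $c$,
$L(c')$ and $d(c')$.

By definition, $c$ is a prefix of a state $x$ at some $v$, and $c'$ is a proper
prefix of some $z(x,u)$. So $c'$ consists of survivors, and it ends with the
same literal as $c$. It is thus obtained from $c$ by deleting the entries whose
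literals lie outside $L(c')$, and then renewing some entries with the window
$q=\win(v,u)$. There are two cases.
\begin{itemize}
\item The last entry is not renewed. It has a longest window in $c$, so no entry
of $c'$ is renewed. Then $d(c')=d(c)$, the word $c'$ is determined by $c$ and
$L(c')$, and $L(c')\ne L(c)$ because $c'\ne c$.
\item The last entry is renewed. By Obs.~\ref{obs:win}(\ref{it:long}) we have
$d(c')=|q|<d(c)$, and $q$ is determined by $d(c')$ and the last window of $c$.
The renewed entries are exactly those remaining entries whose windows are longer
than $d(c')$, and their new ranks are their positions in $c'$.
\end{itemize}
The value of $d(c')$ tells us which case applies, so the claim holds.

A path $c=c_0\rightsquigarrow c_1\rightsquigarrow\cdots$ is therefore determined
by the sets $L(c_i)$ and the numbers $d(c_i)$. The sets are nested, so they are
all initial segments of one ordering of $L(c)$, and there are at most $w!$
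orderings. Given such an ordering, the path is determined by the points
$(|L(c_i)|,d(c_i))$. These form a strictly decreasing chain in the product order
on $\{1,\dots,w\}\times\{1,\dots,h\}$. Every such chain is a subset of a
monotone lattice path from $(w,h)$ to $(1,1)$. There are at most $2^{w+h}$
lattice paths, and each has at most $2^{w+h}$ subsets.
\end{proof}

\section{Elimination of lemmas}\label{sec:elim}

To apply Thm.~\ref{thm:schedule} to $\mathcal T$, it remains to supply formulae
and derivations for the leaves. A leaf at $v$ will hold those literals of $T_v$
that were not inherited. Their number does not affect the count of paths, which
is why wide lemmas are harmless.

\begin{thm}\label{thm:main}
Let $w\ge1$. Given a proof of $A$ with (non-tautological) lemmas, of size $S$
and overlap at most $w$, we can construct a $\KS$ proof of $A$ in time
polynomial in $Sw^w$. The polynomial does not depend on $w$.
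\end{thm}
\begin{proof}
If $m=1$ then $\Phi_0$ already proves $A$, so assume $m\ge2$. Take the schedule
$\mathcal T$ of Prop.~\ref{prop:isschedule} and put
\[
M=|A|\,w!\,4^{w+h},\qquad N=mM .
\]
Then $M\ge|A|$, and $M\ge\mu(c)$ for every cell $c$ by Lemma~\ref{lem:paths}.
For a state $x$ at $v$, let $R(x)$ be the set of literals of $T_v$ that do not
occur in $P(x)$, and define
\[
G_x=\bigwedge_{a\in R(x)}a^N,\qquad B_x=\bigwedge_{a\in R(x)}a^M .
\]
Up to $=$, the formula $G_x$ is the conjunction of $m$ copies of $B_x$.

We construct the derivation that Thm.~\ref{thm:schedule} requires at $x$. By
Lemma~\ref{lem:succ} we have $R(x^u)=T_u\setminus T_v$ for each $u\in U_v$.
Hence Lemma~\ref{lem:local}, applied to the second conjunct of $G_x\wedge\top$,
gives
\[
G_x\Rightarrow G_x\wedge\Bigl(A[T_v]\vee\bigvee_{u\in U_v}G_{x^u}\Bigr).
\]
Since $|U_v|+1\le m$, coweakening and Lemma~\ref{lem:basic}(\ref{it:dist}) take
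us on to
\[
\bigl(B_x\wedge A[T_v]\bigr)\vee\bigvee_{u\in U_v}\bigl(B_x\wedge G_{x^u}\bigr).
\]
The first disjunct yields $A[P(x)]$ by Lemma~\ref{lem:basic}(\ref{it:attach}),
applied once for each literal of $R(x)$.

Now fix $u\in U_v$. The cells on the path from $z(x,u)$ down to $x^u$, if there
are any, correspond to the entries appended in step (3) of Dfn.~\ref{def:succ}.
Their labels are thus distinct members of $R(x)$, and $B_x$ contains at least
$\mu(c)$ copies of the label of each such cell $c$. For any child $y$ of a cell
$c$, weakening gives $\lambda(c)^{\mu(c)}\wedge G_y\Rightarrow G_c$. Applying
this along the path from the bottom upwards, and coweakening the unused part of
$B_x$, we obtain $B_x\wedge G_{x^u}\Rightarrow G_{z(x,u)}$. After contracting
repeated disjuncts we have
\[
G_x\Rightarrow A[P(x)]\vee\bigvee_{z\in\out(x)}G_z .
\]

Thm.~\ref{thm:schedule} now gives $H_\rt\Rightarrow A$. The word consisting of
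the index $0$ alone is a state and a child of the root, and its formula is
$\top$ because $T_0=\emptyset$. So $\top\Rightarrow H_\rt$ by weakening. This is
a $\KS\cup\{\awu\}$ proof of $A$, which Prop.~\ref{prop:coweak} turns into a
$\KS$ proof.

Finally, $m$, $|A|$ and all $|T_v|$ are at most $S$, and $2^h<2m$. So $N$ and,
by Lemma~\ref{lem:nodes}, the number of nodes of $\mathcal T$ are polynomial in
$Sw^w$. The same then holds for $|H_\rt|$ and for the derivations at the leaves.
The states can be enumerated as in Lemma~\ref{lem:nodes}, and $\mu$ can be
computed from (\ref{eq:mu}), within the same bound.
\end{proof}

\section{Polynomial simulations of narrow Resolution}\label{sec:res}

We now cut a dag-like refutation into tree-like pieces and apply
Thm.~\ref{thm:main}. Refutations whose reused clauses are narrow have been
studied as a model of clause learning, under the name of Resolution trees with
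lemmas \cite{BHJ08,Joh13}.

\begin{defi}[Resolution]
A \emph{refutation} of a CNF $F$ is a list of clauses over the variables of $F$
that ends with $\emptyset$. Each line is either a clause of $F$ or is
\emph{derived} from specified earlier lines by one of the rules
\[
\frac{\Gamma}{\Gamma\cup\Delta}
\qquad\qquad
\frac{\Gamma\cup\{a\}\qquad\Delta\cup\{\bar a\}}{\Gamma\cup\Delta}\ .
\]
A derived line is \emph{reused} if it serves as a premiss more than once. A
refutation is \emph{tree-like} if no derived line is reused.

A \emph{lemma set} is a set $\Lambda$ of lines that contains the last line and
all reused lines. For distinct lines $C,D\in\Lambda$, we say that $C$
\emph{cites} $D$ if some chain of inferences leads from $D$ to $C$ through no
other member of $\Lambda$. The set $\Lambda$ has \emph{overlap at most $w$} if
$|C\cap D|\le w$ whenever $C$ cites $D$.
\end{defi}

\begin{prop}[Das {\cite[Sect.~6.2]{Das15}}]\label{prop:tree}
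A tree-like refutation of a CNF $F$ can be transformed in polynomial time into a
$\KS$ proof of $\bar F$.
\end{prop}

From now on the size of a refutation of $F$ is taken to include $|F|$.

\begin{thm}\label{thm:res}
Let $w\ge1$. Given a refutation of $F$ of size $S$ and a lemma set of overlap at
most $w$, we can construct a $\KS$ proof of $\bar F$ in time polynomial in
$Sw^w$.
\end{thm}
\begin{proof}
We first remove tautological lines. Suppose that a step has a tautological
premiss and a non-tautological conclusion. It must be a resolution step, and by
symmetry we may suppose that $\Gamma\cup\{a\}$ is tautological. As $\Gamma$ is
not, we have $\bar a\in\Gamma$. The conclusion is then a weakening of the other
premiss $\Delta\cup\{\bar a\}$, and we derive it that way instead. Once all such
steps have been replaced, no tautological line leads to the last line. We
discard every line that does not lead to it. We have only deleted lines and
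dependencies, so the remaining members of the lemma set still form a lemma set
of overlap at most $w$.

List these members in reverse order as $C_0=\emptyset,C_1,\dots,C_{m-1}$, and
let $U_v$ be the set of $u$ such that $C_v$ cites $C_u$. No derived line outside
the lemma set is reused. So the refutation contains a tree-like derivation of
$C_v$ from clauses of $F$ and the clauses $C_u$ with $u\in U_v$. Resolving $C_v$
with the unit clauses $\{\bar a\}$, for $a\in C_v$, extends it to a tree-like
refutation of
\[
F\wedge\bigwedge_{a\in C_v}\bar a\wedge\bigwedge_{u\in U_v}\bigvee C_u .
\]
By Prop.~\ref{prop:tree} we obtain a $\KS$ proof of the dual formula, which is
\[
\bar F\vee\bigvee C_v\vee\bigvee_{u\in U_v}\bigwedge T_u .
\]
Together these form a proof of $\bar F$ with lemmas, of size polynomial in $S$
and overlap at most $w$. Now apply Thm.~\ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:poly}
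For every constant $\kappa$, the system $\KS$ polynomially simulates those
dag-like Resolution refutations whose reused lines have width at most
$\kappa\log S/\log\log S$, where $S$ is the size of the refutation.
\end{cor}
\begin{proof}
If the reused lines have width at most $w$, then the smallest lemma set has
overlap at most $w$. For $w\le\kappa\log S/\log\log S$ we have $w^w=S^{O(1)}$.
\end{proof}

The usual bound on the size of a narrow refutation thus holds in $\KS$ too, for
every width.

\begin{cor}\label{cor:width}
Let $F$ be a CNF in $n$ variables and let $1\le w\le n$. If $F$ has a refutation
whose derived lines have width at most $w$, then $\bar F$ has a $\KS$ proof of
size polynomial in $|F|+n^w$.
\end{cor}
\begin{proof}
After repetitions are removed there are at most $(2n+1)^w$ derived lines. Apply
Thm.~\ref{thm:res} to the smallest lemma set, noting that $w^w\le n^w$.
\end{proof}

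\begin{rem}\label{rem:compare}
Tree-like refutations have no reused lines. Multiset Resolution, in which the
unions in the two rules are multiset unions, is also covered by the case $w=1$.
To see this, run unit propagation on $F$. If it stops without a conflict, then
every clause of $F$ contains a true literal or at least two occurrences of
unassigned literals. Both multiset rules preserve this property, so $\emptyset$
cannot be derived. If it reaches a conflict, then it yields in polynomial time a
refutation in which only unit clauses are reused.

Larger constant widths give exponentially more. There are CNFs with $O(n)$
clauses that have refutations of constant width, but whose tree-like refutations
have $2^{\Omega(n/\log n)}$ lines \cite{BIW04}. Moreover, for each fixed $k$,
Resolution trees with lemmas of width $k+1$ are exponentially separated from
those with lemmas of width $k$ \cite{Joh13}.
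\end{rem}

\section{Conclusions}

We have shown that non-tautological clausal lemmas of overlap at most $w$ can be
eliminated from $\KS$ proofs of total size $S$ at a cost polynomial in $Sw^w$.
This gives a polynomial simulation of dag-like Resolution up to width
$O(\log S/\log\log S)$. The saving comes from choosing the order in which the
lemmas are expanded, and the position at which each literal waits, so that
exponentially many paths never arise.

The factor $w^w$ pays for recording the relative ages of the inherited literals
and the order in which they are forgotten. Everything else in
Lemmas~\ref{lem:nodes} and~\ref{lem:paths} is polynomial in $m2^w$. We do not
know whether this information can be dispensed with.

\begin{qu}
Can $w^w$ be replaced by $2^w$ in Thm.~\ref{thm:main}, so that the simulation is
polynomial for logarithmic width? Does $\KS$ polynomially simulate Resolution
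with no restriction on width or overlap?
\end{qu}

\begin{thebibliography}{BGGP16}

\bibitem[BG09]{BG09}
P.~Bruscoli and A.~Guglielmi.
On the proof complexity of deep inference.
\emph{ACM Transactions on Computational Logic}, 10(2), 2009.

\bibitem[BGGP16]{BGGP16}
P.~Bruscoli, A.~Guglielmi, T.~Gundersen and M.~Parigot.
Quasipolynomial normalisation in deep inference via atomic flows and threshold
formulae.
\emph{Logical Methods in Computer Science}, 12(2), 2016.

\bibitem[BHJ08]{BHJ08}
S.~R. Buss, J.~Hoffmann and J.~Johannsen.
Resolution trees with lemmas: resolution refinements that characterize DLL
algorithms with clause learning.
\emph{Logical Methods in Computer Science}, 4(4), 2008.

\bibitem[BIW04]{BIW04}
E.~Ben-Sasson, R.~Impagliazzo and A.~Wigderson.
Near optimal separation of tree-like and general resolution.
\emph{Combinatorica}, 24(4):585--603, 2004.

\bibitem[Br\"u03]{Bru03}
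K.~Br\"unnler.
Atomic cut elimination for classical logic.
In \emph{Proceedings of CSL}, 2003.

\bibitem[BS80]{BS80}
J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem[BT01]{BT01}
K.~Br\"unnler and A.~F. Tiu.
A local system for classical logic.
In \emph{Proceedings of LPAR}, 2001.

\bibitem[Das12]{Das12}
A.~Das.
Complexity of deep inference via atomic flows.
In \emph{Proceedings of CiE}, 2012.

\bibitem[Das14]{Das14}
A.~Das.
On the pigeonhole and related principles in deep inference and monotone systems.
In \emph{Proceedings of CSL-LICS}, 2014.

\bibitem[Das15]{Das15}
A.~Das.
On the relative proof complexity of deep inference via atomic flows.
\emph{Logical Methods in Computer Science}, 11(1:4), 2015.

\bibitem[GG08]{GG08}
A.~Guglielmi and T.~Gundersen.
Normalisation control in deep inference via atomic flows.
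\emph{Logical Methods in Computer Science}, 4(1), 2008.

\bibitem[Gug03]{Gug03}
A.~Guglielmi.
Resolution in the calculus of structures.
Note, 2003.

\bibitem[Je\v{r}09]{Jer09}
E.~Je\v{r}\'abek.
Proof complexity of the cut-free calculus of structures.
\emph{Journal of Logic and Computation}, 19(2):323--339, 2009.

\bibitem[Joh13]{Joh13}
J.~Johannsen.
Exponential separations in a hierarchy of clause learning proof systems.
In \emph{Proceedings of SAT}, 2013.

\bibitem[Lau13]{Lau13}
M.~Lauria.
Short $\mathsf{Res}^*(\mathsf{polylog})$ refutations if and only if narrow
$\mathsf{Res}$ refutations.
arXiv:1310.5714, 2013.

\bibitem[Pud00]{Pud00}
P.~Pudl\'ak.
Proofs as games.
\emph{American Mathematical Monthly}, 107(6):541--550, 2000.

\end{thebibliography}

\end{document}
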